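\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dt}{\Delta t}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Safe Control of Unknown Lipschitz Sampled-Data Systems:\\
A Convex Certificate with a Converse up to Cubic Data Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A digital controller for an unknown plant must keep the state safe between samples, although its data show only where each recorded transition began and ended. Sufficient conditions for this task are available, but they do not tell how many safe inputs they discard. In this paper, we give a condition that has a converse. We consider control-affine systems with known entrywise Lipschitz and magnitude bounds, noise-free transitions, and a barrier function with Lipschitz gradient. We construct one convex program whose feasible inputs are safe throughout the sampling period $\dt$. If it rejects an input, then some model with the same bounds matches every recorded transition of duration $\tau$ to within $O(\tau^3)$ and, under that input, violates the barrier inequality or comes within $O(\dt^2(w+\dt))$ of doing so. Here $w$ bounds the distance from a reference velocity to the velocities allowed by the data. For a given input and fixed state dimension, polynomially many linear programs reduce this slack to $O(\dt^3)$. Replacing the constant in the cubic data tolerance by a small one makes the problem NP-hard, already with three states when the number of inputs may grow. In an analytical case study, certificates based on pointwise velocity bounds need more clearance than ours by an arbitrarily large factor.
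\end{abstract}

\section{Introduction}

A safety-critical controller has to keep the state of a plant inside a prescribed set. When the model is known and the input can be updated continuously, a control barrier function (CBF) reduces this task to a linear constraint on the input \cite{ames}. A digital controller, however, holds its input constant over each sampling period. If the plant is also unknown, the controller must infer what happens during that period from transitions whose intermediate states were never observed.

Niu, Zhang, and Clark \cite{niu} addressed both difficulties for systems with known Lipschitz constants. They turn one recorded transition into a bound on the current velocity and tighten the CBF constraint accordingly. Their main theorem \cite[Thm.~2]{niu} states that a solution of the resulting program is safe for one period. It does not say when a solution exists, and rejection of an input carries no information about the plant. In fact, the tightening exceeds twice the estimated speed times the Lipschitz constant of the barrier function, while the Lie derivative term is at most once this product. The program is therefore infeasible on the boundary of the safe set for every data set. Other Lipschitz-based conditions \cite{taylor,jin,djeumou,mesbah} use the data more efficiently, but we know of none with a converse for transition data.

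In this paper, we ask how closely a tractable condition can approach the ideal one, which accepts exactly the inputs that are safe for all models consistent with the data. We assume known entrywise Lipschitz and magnitude bounds, noise-free transitions, and a barrier function with Lipschitz gradient. We treat each transition as a measurement of the integral of the vector field along its chord. The resulting constraints are linear, and every solution of them extends to a system whose exact flow nearly reproduces the data. Our contributions are as follows.
\begin{itemize}
\item We give a convex program whose feasible inputs are safe during the whole period. Conversely, it accepts every input that is safe, with an explicit slack, for all models matching the data up to a cubic tolerance. No coverage or excitation of the data is required (Theorem~\ref{thm:main}).
\item For short periods, we prove feasibility on the whole safe set, and hence safety for all time, when nearby recorded inputs can be combined to satisfy a strict CBF inequality near the boundary (Theorem~\ref{thm:feasible}).
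\item For short periods and a given input, we reduce the slack to $O(\dt^3)$ on every data set. The number of linear programs used is polynomial for fixed state dimension (Theorem~\ref{thm:verify}).
\item We prove that no polynomial-time test achieves a data tolerance of smaller order, unless $\mathrm{P}=\mathrm{NP}$. The reduction uses three states and a growing number of inputs (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects background. Section~\ref{sec:problem} states the problem, which is solved in Section~\ref{sec:solution}. Section~\ref{sec:case} contains the case study, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

For known dynamics, Breeden, Garg, and Panagou \cite{breeden} derive CBF margins that ensure safety between samples, including one based on the second time derivative of the barrier. Lemma~\ref{lem:between} applies that idea on a finer grid.

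For unknown Lipschitz dynamics, deterministic guarantees rest on set-membership estimation \cite{milanese}. Taylor et al.\ \cite{taylor} bound the dynamics at the current state from derivative samples, obtain a second-order cone program by duality, and characterize its feasibility. Jin, Khajenejad, and Yong \cite{jin} bound the rate of change of the barrier directly. Djeumou et al.\ \cite{djeumou} learn an interval-valued differential inclusion. Mesbah and Verginis \cite{mesbah} impose the CBF condition over such an inclusion, using difference quotients in place of derivatives. These methods, like \cite{niu}, summarize the data by bounds on the velocity at each state. Section~\ref{sec:case} shows that even the tightest such summary can lose an arbitrarily large factor in clearance.

Gaussian process methods obtain feasibility with high probability by taking new measurements online \cite{lederer,capone}. Our question is complementary, since it concerns what a given data set can certify. This is the viewpoint of data informativity \cite{waarde}.

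Several of our tools are known. Trajectories are treated as integral functionals of the vector field in \cite{rosenfeld}. Integral data and linear programming duality are combined with CBFs for parametric models in \cite{cohen}. Replacing an unknown function by finitely many values subject to interpolation conditions is the principle of performance estimation \cite{pep}. Cubitt, Eisert, and Wolf \cite{cubitt} proved that recovering Markovian generators from snapshots is NP-hard. What we add is the converse for the exact nonlinear flow, together with a hardness result at the same order of tolerance.

\section{Preliminary Background}\label{sec:prelim}

\subsection{Control Barrier Function}
Consider the system and the safe set
\begin{equation}\label{eq:system}
\dot x_t=f(x_t)+g(x_t)u_t,\qquad \cC=\{x\in\R^n:h(x)\ge0\},
\end{equation}
with $u_t\in\cU\subset\R^m$. The system is safe if $x_t\in\cC$ for all $t\geq0$. The zeroing CBF condition of \cite{ames} requires $\frac{\mathrm d}{\mathrm dt}h(x_t)\ge-\alpha(h(x_t))$, where $\alpha$ is locally Lipschitz and increasing with $\alpha(0)=0$. We use an integrated form of this condition over a sampling period $\dt$.

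\begin{definition}
A \emph{barrier profile} at $x\in\cC$ is a convex function $b:[0,\dt]\to[0,\infty)$ with $b(0)\le h(x)$. The associated barrier inequality is $h(x_t)\ge b(t)$ for all $t\in[0,\dt]$.
\end{definition}

The profile $b\equiv0$ expresses safety itself. The solution of $\dot b=-\alpha(b)$, $b(0)=h(x)$, is also a profile, and it is the lower bound that the zeroing CBF condition provides.

\subsection{Lipschitz Extension}
\begin{lemma}[McShane \cite{mcshane}]\label{lem:mcshane}
Let $Z\subset\R^n$ be nonempty and let $a:Z\to[-B,B]$ be $L$-Lipschitz. Then $y\mapsto\inf_{p\in Z}\{a(p)+L\|y-p\|\}$, truncated to $[-B,B]$, is $L$-Lipschitz on $\R^n$ and equals $a$ on $Z$.
\end{lemma}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean. For $u\in\R^m$ we write $\bar u=(1,u)$, with entries indexed by $s=0,\dots,m$. A \emph{model} is a map $G:\R^n\to\R^{n\times(m+1)}$, and $\varphi_G^t(x,u)$ is the solution at time $t$ of $\dot y=G(y)\bar u$, $y(0)=x$, under the constant input $u$. The true model is $G^*=[f\;\;g]$.

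\section{Problem Formulation}\label{sec:problem}

The state of \eqref{eq:system} is measured at the multiples of $\dt$, and the input is held constant in between. The model $G^*$ is unknown. We are given transitions
\[
R_K=\{(x^k,u^k,y^k,\tau_k)\}_{k=1}^K,\qquad u^k\in\cU,\quad \tau_k>0,\quad y^k=\varphi_{G^*}^{\tau_k}(x^k,u^k),
\]
and we put $\bar\tau=\max_k\tau_k$.

\begin{assumption}\label{as:model}
The set $\cU$ is compact and convex. The model $G^*$ belongs to the class $\cG$ of models whose entries $G_{j,s}$ are $L_{j,s}$-Lipschitz and satisfy $|G_{j,s}|\le B_{j,s}$, where $L_{j,s},B_{j,s}\ge0$ are known.
\end{assumption}

Let $\ell_j$ and $\beta_j$ be upper bounds over $\cU$ for $\sum_sL_{j,s}|\bar u_s|$ and $\sum_sB_{j,s}|\bar u_s|$, respectively. Fix positive numbers $\Theta\ge\|(\ell_j)_j\|$ and $\beta\ge\|(\beta_j)_j\|$. For $G\in\cG$ and $u\in\cU$, the field $G(\cdot)\bar u$ is $\Theta$-Lipschitz and bounded by $\beta$, and its $j$-th component is $\ell_j$-Lipschitz. In particular, the velocity along any of its trajectories is $\Theta\beta$-Lipschitz in time.

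\begin{assumption}\label{as:h}
Within distance $\beta\dt$ of $\cC$, the gradient $\nabla h$ is $H$-Lipschitz and $\|\nabla h\|\le L_h$. We write $M=L_h\Theta\beta+H\beta^2$.
\end{assumption}

Both assumptions are in force throughout. By Lemma~\ref{lem:mcshane}, the bounds on the plant need only hold on a region containing the recorded trajectories and this neighborhood of $\cC$. In comparison, \cite{niu} assumes the same Lipschitz information, norm bounds on a compact $\cC$, and a continuously differentiable $h$. Remark~\ref{rem:c1} treats such $h$.

For $\kappa\ge0$, the models matching the data with tolerance $\kappa$ form the set
\begin{equation}\label{eq:models}
\cM(\kappa)=\big\{G\in\cG:\ \|\varphi_G^{\tau_k}(x^k,u^k)-y^k\|\le\kappa\,\Theta^2\beta\,\tau_k^3\ \text{ for all }k\big\}.
\end{equation}

\begin{definition}
Given $x\in\cC$, a profile $b$, and $\kappa,\varepsilon\ge0$, an input $u\in\cU$ is \emph{$(\kappa,\varepsilon)$-safe} if
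\[
h(\varphi_G^t(x,u))\ge b(t)+\varepsilon t\qquad\text{for all }t\in[0,\dt]\text{ and all }G\in\cM(\kappa).
\]
\end{definition}

Any member of $\cM(0)$ could be the plant. Hence the $(0,0)$-safe inputs are exactly those for which the available information guarantees the barrier inequality.

\begin{problem}
Construct a convex constraint that accepts only $(0,0)$-safe inputs and accepts all $(\kappa,\varepsilon)$-safe inputs, with $\kappa$ and $\varepsilon$ small.
\end{problem}

\section{Solution Approach}\label{sec:solution}

We first approximate the barrier along a trajectory by an affine function of finitely many values of the model. We then describe which values the data allow. Combining these steps gives the controller and its converse. Finally, we prove that the order of the data tolerance cannot be improved efficiently unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Construction of CBF Constraints for a Given Model}

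Fix the sampled state $x\in\cC$, a profile $b$, and a reference velocity $\hat v$ with $\|\hat v\|\le\beta$. Define
\[
N=\Big\lceil\frac1{\Theta\dt}\Big\rceil,\quad \delta=\frac{\dt}{N},\quad t_i=i\delta,\quad z_i=x+t_i\hat v,\quad p_i=x+\big(i-\tfrac12\big)\delta\hat v .
\]
Note that $\delta\le\Theta\dt^2$. For $i=1,\dots,N$, the predicted barrier value is
\begin{equation}\label{eq:prediction}
\hat h_i(G,u)=h(z_i)+\nabla h(z_i)^\top\Big(\delta\sum_{l=1}^iG(p_l)\bar u-t_i\hat v\Big).
\end{equation}
For $w\ge0$, put $r=w+\Theta\beta\dt/2$ and
\begin{equation}\label{eq:E}
E_0(w)=\dt\Big(L_h\Theta r+\frac H2r^2\Big),\qquad E(w)=E_0(w)+\frac{M\Theta\dt^2}{2}.
\end{equation}

\begin{lemma}\label{lem:error}
If $G\in\cG$, $u\in\cU$, and $\|G(x)\bar u-\hat v\|\le w$, then
\[
|h(\varphi_G^{t_i}(x,u))-\hat h_i(G,u)|\le t_iE_0(w),\qquad i=1,\dots,N.
\]
\end{lemma}
\begin{proof}
Let $\gamma(t)=\varphi_G^t(x,u)$. Integrating $\|\dot\gamma(t)-\hat v\|\le w+\Theta\beta t$ gives $\|\gamma(t)-x-t\hat v\|\le rt$ on $[0,\dt]$. In the identity $\gamma(t_i)-x=\int_0^{t_i}G(\gamma(t))\bar u\dd t$, we replace $\gamma(t)$ by $x+t\hat v$ and then apply the midpoint rule, Proposition~\ref{prop:elementary}(b) in the Appendix. This yields
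\begin{equation}\label{eq:state error}
\Big\|\gamma(t_i)-x-\delta\sum_{l=1}^iG(p_l)\bar u\Big\|\le\frac{\Theta rt_i^2}{2}+\frac{\Theta\beta\delta t_i}{4}\le t_i\Theta r\dt,
\end{equation}
where the last step uses $\beta\delta\le\Theta\beta\dt^2\le2r\dt$. Both $\gamma(t_i)$ and $z_i$ lie in the ball of radius $\beta\dt$ around $x$. Thus Assumption~\ref{as:h} gives
\[
|h(\gamma(t_i))-h(z_i)-\nabla h(z_i)^\top(\gamma(t_i)-z_i)|\le Hr^2t_i^2/2.
\]
Adding $L_h$ times \eqref{eq:state error} proves the claim.
\end{proof}

The remaining part of $E$ covers the times between grid points. The margin is proportional to $t_i$, which will allow $x$ to lie on the boundary of $\cC$.

\begin{lemma}\label{lem:between}
Let $G\in\cG$, $u\in\cU$, and $\gamma(t)=\varphi_G^t(x,u)$. If $h(\gamma(t_i))\ge b(t_i)+t_iM\Theta\dt^2/2$ for $i=1,\dots,N$, then $h(\gamma(t))\ge b(t)$ on $[0,\dt]$.
\end{lemma}
\begin{proof}
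We have $h(\gamma(t_i))\ge b(t_i)+t_iM\delta/2$ for all $i$, including $i=0$. Since $b$ is convex, the linear interpolant of $h\circ\gamma$ on $[t_{i-1},t_i]$ is at least $b(t)+tM\delta/2$. The derivative $\nabla h(\gamma)^\top\dot\gamma$ is $M$-Lipschitz. By Proposition~\ref{prop:elementary}(a), $h\circ\gamma$ differs from its interpolant by at most $M(t-t_{i-1})(t_i-t)/2\le tM\delta/2$.
\end{proof}

\subsection{Description of the Models Allowed by the Data}

For each transition, define its mean velocity and nodes on its chord by
\[
v^k=\frac{y^k-x^k}{\tau_k},\qquad N_k=\Big\lceil\frac1{\Theta\tau_k}\Big\rceil,\qquad p_i^k=x^k+\big(i-\tfrac12\big)\frac{\tau_k}{N_k}v^k,\quad i=1,\dots,N_k.
\]
We have $\|v^k\|\le\beta$ because $G^*$ generated the data. Let $Z$ be the set consisting of $x$, the points $p_i$, and the points $p_i^k$. Let $\cP$ be the polytope of maps $A:Z\to\R^{n\times(m+1)}$ satisfying, for all $p,p'\in Z$ and all $j,s,k$,
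\begin{subequations}\label{eq:polytope}
\begin{gather}
|A_{j,s}(p)|\le B_{j,s},\qquad |A_{j,s}(p)-A_{j,s}(p')|\le L_{j,s}\|p-p'\|,\label{eq:P1}\\
\Big|v_j^k-\frac1{N_k}\sum_{i=1}^{N_k}\big(A(p_i^k)\bar u^k\big)_j\Big|\le\frac13\ell_j\Theta\beta\tau_k^2.\label{eq:P2}
\end{gather}
\end{subequations}

\begin{proposition}\label{prop:restrict}
The restriction to $Z$ of every $G\in\cM(0)$ belongs to $\cP$. In particular, $\cP$ is nonempty.
\end{proposition}
\begin{proof}
Condition \eqref{eq:P1} holds since $G\in\cG$. Fix $k$ and omit it from the superscripts. Let $\gamma$ be the trajectory of $G$ for this transition, let $\tau=\tau_k$, and let $c(t)=\gamma(0)+tv$ be its chord. By Proposition~\ref{prop:elementary}(a), the mean of $\|\gamma-c\|$ on $[0,\tau]$ is at most $\Theta\beta\tau^2/12$. The number $v_j$ is the mean of $(G(\gamma)\bar u)_j$, so it is within $\ell_j\Theta\beta\tau^2/12$ of the mean of $(G(c)\bar u)_j$. The latter function is $\ell_j\beta$-Lipschitz in time. The midpoint rule therefore adds at most $\ell_j\beta\tau/(4N_k)\le\ell_j\Theta\beta\tau^2/4$. The two errors sum to the bound in \eqref{eq:P2}.
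\end{proof}

The next lemma shows that $\cP$ contains little else. Define
\begin{equation}\label{eq:kappa}
\kappa_0=\tfrac23e^{\Theta\bar\tau}.
\end{equation}
This constant does not depend on the number of transitions or on how their chords overlap.

\begin{lemma}\label{lem:extend}
Every $A\in\cP$ is the restriction to $Z$ of some $G\in\cM(\kappa_0)$.
\end{lemma}
\begin{proof}
By \eqref{eq:P1} and Lemma~\ref{lem:mcshane}, applied to each entry, $A$ extends to some $G\in\cG$. Fix $k$, and write $\tau=\tau_k$, $F=G(\cdot)\bar u^k$, $c(t)=x^k+tv^k$, and $\gamma(t)=\varphi_G^t(x^k,u^k)$. Define
\[
\eta(t)=x^k+\int_0^tF(c(t'))\dd t',\qquad d=\tfrac7{12}\Theta^2\beta\tau^3 .
\]
The derivative of $\eta$ is $\Theta\beta$-Lipschitz. By \eqref{eq:P2} and the midpoint rule,
\begin{equation}\label{eq:picard}
\|\eta(\tau)-y^k\|\le\big(\tfrac13+\tfrac14\big)\Theta^2\beta\tau^3=d.
\end{equation}
The linear interpolant of $\eta$ is thus within $d$ of $c$, and Proposition~\ref{prop:elementary}(a) gives
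\[
\|\eta(t)-c(t)\|\le\Theta\beta t(\tau-t)/2+d.
\]
Moreover, $\gamma(0)=\eta(0)$ and $\|\dot\gamma-\dot\eta\|\le\Theta\|\gamma-\eta\|+\Theta\|\eta-c\|$. Gr\"onwall's inequality yields
\[
\|\gamma(\tau)-\eta(\tau)\|\le\Theta\int_0^\tau e^{\Theta(\tau-t)}\|\eta(t)-c(t)\|\dd t\le e^{\Theta\tau}\frac{\Theta^2\beta\tau^3}{12}+(e^{\Theta\tau}-1)d .
\]
Adding \eqref{eq:picard} gives $\|\gamma(\tau)-y^k\|\le\frac23e^{\Theta\tau}\Theta^2\beta\tau^3$.
\end{proof}

\subsection{Safety-Critical Synthesis}

The prediction \eqref{eq:prediction} uses only values on $Z$, so $\hat h_i(A,u)$ is defined for $A\in\cP$. Put
\[
w_j(u)=\max_{A\in\cP}\big|(A(x)\bar u-\hat v)_j\big|,\qquad w(u)=\|(w_j(u))_j\|.
\]
Since $w_j(u)\le\beta_j+|\hat v_j|$, we always have $w(u)\le2\beta$. Given a nominal input $\hat u\in\cU$ and a positive definite matrix $R$, the controller solves
\begin{subequations}\label{eq:program}
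\begin{align}
\min_{u\in\cU}\ \ &(u-\hat u)^\top R(u-\hat u)\\
\text{s.t.}\ \ &\min_{A\in\cP}\hat h_i(A,u)\ge b(t_i)+t_iE(w(u)),\qquad i=1,\dots,N.\label{eq:constraint}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:h} hold. For every data set $R_K$, period $\dt>0$, state $x\in\cC$, profile $b$, and reference velocity with $\|\hat v\|\le\beta$, the following statements are true.
\begin{enumerate}
\item[(i)] Program \eqref{eq:program} is convex, and its feasible set is compact.
\item[(ii)] Every feasible input is $(0,0)$-safe. In particular, it keeps system \eqref{eq:system} in $\cC$ during the whole sampling period.
\item[(iii)] Every input $u$ that is $\big(\kappa_0,2E(w(u))\big)$-safe is feasible.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The left-hand side of \eqref{eq:constraint} is a minimum of affine functions of $u$, so it is concave. Each $w_j$ is nonnegative and convex, so $w$ is convex. The function $E$ is convex and nondecreasing on $[0,\infty)$, so the right-hand side is convex. Both sides are finite on $\R^m$, hence continuous, and $\cU$ is compact.

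(ii) Let $u$ be feasible and $G\in\cM(0)$. By Proposition~\ref{prop:restrict}, $\|G(x)\bar u-\hat v\|\le w(u)$ and $\hat h_i(G,u)\ge b(t_i)+t_iE(w(u))$. Lemma~\ref{lem:error} gives $h(\varphi_G^{t_i}(x,u))\ge b(t_i)+t_iM\Theta\dt^2/2$, and Lemma~\ref{lem:between} gives the barrier inequality. This applies to $G^*\in\cM(0)$.

(iii) Let $A\in\cP$, and let $G\in\cM(\kappa_0)$ extend it as in Lemma~\ref{lem:extend}. Then $\|G(x)\bar u-\hat v\|\le w(u)$. Lemma~\ref{lem:error} and the hypothesis on $u$ give
\[
\hat h_i(A,u)\ge h(\varphi_G^{t_i}(x,u))-t_iE_0(w(u))\ge b(t_i)+t_iE(w(u)).\qedhere
\]
\end{proof}

The slack in (iii) is at most $2\dt E(w)=O(\dt^2(w+\dt))$ as $\dt\to0$. The converse is constructive: if \eqref{eq:constraint} fails, the extension of a minimizing $A$ is a model that witnesses the failure.

Program \eqref{eq:program} has an explicit finite form. Write $\cP=\{a:\Gamma a\le\pi\}$, a system of $O(n(m+1)|Z|^2+nK)$ inequalities. As $\cP$ is nonempty and compact, linear programming duality shows that $\min_{a\in\cP}c^\top a\ge\theta$ holds if and only if some $\lambda\ge0$ satisfies $\Gamma^\top\lambda=-c$ and $-\pi^\top\lambda\ge\theta$. We apply this to the $N$ minima in \eqref{eq:constraint} and to the $2n$ maxima defining the $w_j$. In each case $c$ is affine in $u$. For polyhedral $\cU$, the result is one second-order cone program of size polynomial in $n,m,N$, and $\sum_kN_k$.

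A natural choice of $\hat v$ is the center of the smallest box containing the velocities that $\cP$ allows at $x$ under $\hat u$. By Lemma~\ref{lem:mcshane}, this box can be computed without the nodes $p_i$. Then $w(\hat u)$ is half its diagonal, and each face of the box is attained by a model in $\cM(\kappa_0)$.

\begin{remark}\label{rem:c1}
Suppose that $\nabla h$ is bounded by $L_h$ but only has a nondecreasing modulus of continuity $\omega$. The Taylor remainder in Lemma~\ref{lem:error} is then at most $(t_i/\dt)\int_0^{r\dt}\omega$, which is convex in $r$. The interpolation error in Lemma~\ref{lem:between} is at most $t$ times the oscillation of the derivative on a grid interval. Thus Theorem~\ref{thm:main} holds, by the same proof, with
$E=L_h\Theta r\dt+\dt^{-1}\int_0^{r\dt}\omega+L_h\Theta\beta\delta+\beta\omega(\beta\delta)$.
The order of the slack then depends on $\omega$.
\end{remark}

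The converse reduces feasibility to a property of trajectories. We use it to obtain safety for all time from data near the boundary.

\begin{theorem}\label{thm:feasible}
Let $b\equiv0$, $\Theta\max\{\dt,\bar\tau\}\le1$, and $\rho\ge0$. Suppose that for each $x\in\cC$ with $h(x)<\dt(L_h\beta+8M\dt)$, some $u$ in the convex hull of $\{u^k:\|x^k-x\|\le\rho\}$ satisfies
\begin{equation}\label{eq:strict}
\nabla h(x)^\top\big(f(x)+g(x)u\big)+\frac{h(x)}{\dt}\ge L_h\Theta(2\rho+3\beta\bar\tau)+8M\dt .
\end{equation}
Then \eqref{eq:program} is feasible at every $x\in\cC$, for every $\hat v$ with $\|\hat v\|\le\beta$. Applying its solution at each sampling time keeps system \eqref{eq:system} safe for all time, from every initial state in $\cC$.
\end{theorem}
\begin{proof}
Here $\kappa_0\le2$ and $r\le5\beta/2$, so $E(w(u))\le(\frac{25}8+\frac12)M\dt$. By Theorem~\ref{thm:main}(iii), it suffices to find a $(\kappa_0,\frac{29}4M\dt)$-safe input. If $h(x)\ge\dt(L_h\beta+8M\dt)$, every input qualifies, since $h$ decreases at rate at most $L_h\beta$.

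Otherwise take $u$ as in \eqref{eq:strict}, and let $G\in\cM(\kappa_0)$. For both $G$ and $G^*$, the initial velocity in transition $k$ is within $\Theta\beta\tau_k/2$ of the mean velocity. The two mean velocities differ by at most $2\Theta^2\beta\tau_k^2\le2\Theta\beta\tau_k$. Hence $\|x^k-x\|\le\rho$ implies
\[
\|(G(x)-G^*(x))\bar u^k\|\le\Theta(2\rho+3\beta\bar\tau).
\]
By convexity the same bound holds for $\bar u$. With \eqref{eq:strict}, we obtain
\[
h(\varphi_G^t(x,u))\ge h(x)+t\nabla h(x)^\top G(x)\bar u-\frac{Mt^2}2\ge\Big(1-\frac t{\dt}\Big)h(x)+\frac{15}2M\dt\,t .
\]
So $u$ qualifies. Safety for all time follows from Theorem~\ref{thm:main}(ii) by induction over the periods.
\end{proof}

The slack in Theorem~\ref{thm:main} is of third order when $w=O(\dt)$. For a given input, this can be arranged on every data set by using several reference velocities.

\begin{theorem}\label{thm:verify}
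Let $\Theta\dt\le1$, and let $x\in\cC$, a profile $b$, and $u\in\cU$ be given. There is a test that accepts $u$ if it is $(\kappa_0,4M\Theta\dt^2)$-safe, and only if it is $(0,0)$-safe. It consists of at most $N\lceil2\sqrt n/(\Theta\dt)\rceil^n$ linear programs, each of size polynomial in $n,m,N$, and $\sum_kN_k$.
\end{theorem}
\begin{proof}
Divide $[-\beta,\beta]^n$ into $\lceil2\sqrt n/(\Theta\dt)\rceil^n$ equal closed cubes. Their diameter is at most $w_0=\Theta\beta\dt$. For each cube $Q$ meeting the ball of radius $\beta$ around the origin, take its point of least norm as $\hat v$. Form the corresponding polytope, and add the constraint $A(x)\bar u\in Q$ to obtain $\cP_Q$. Accept $u$ if
\[
\min_{A\in\cP_Q}\hat h_i(A,u)\ge b(t_i)+t_iE(w_0)
\]
for all $i$ and all nonempty $\cP_Q$.

For each $G\in\cM(0)$, the velocity $G(x)\bar u$ lies in one of these cubes, and the restriction of $G$ lies in the corresponding $\cP_Q$. Every $A\in\cP_Q$ satisfies $\|A(x)\bar u-\hat v\|\le w_0$. Thus the proofs of Theorem~\ref{thm:main}(ii) and (iii) apply cube by cube, with $w_0$ in place of $w(u)$. Finally, $r=\frac32\Theta\beta\dt$ gives
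\[
E(w_0)\le\Theta\dt^2\big(\tfrac32L_h\Theta\beta+\tfrac98H\beta^2+\tfrac12M\big)\le2M\Theta\dt^2.\qedhere
\]
\end{proof}

\begin{remark}
If the data, the constants, and the required values of $h,\nabla h,b$ are rational, the only irrational coefficients are the distances in \eqref{eq:P1}. Rounding them up by a small $\zeta$ enlarges the polytopes, so accepted inputs remain safe. The formula in Lemma~\ref{lem:mcshane} then reproduces node values to within $L_{j,s}\zeta$, and node velocities to within $\Theta\zeta$. This increases $\kappa_0$ and the constant $4$ by $O(\zeta/(\Theta\beta T^2))$, where $T=\min\{\dt,\tau_1,\dots,\tau_K\}$. Up to an arbitrarily small fixed increase of these constants, the test therefore runs, for fixed $n$, in time polynomial in the input length and $1/(\Theta T)$.
\end{remark}

\subsection{Optimality of the Cubic Tolerance}

For $\Theta\bar\tau\le0.4$ we have $\kappa_0<1$. We now show that a smaller constant already makes the problem intractable, even if a slack of second order is allowed.

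\begin{theorem}\label{thm:hard}
Fix a rational period $\dt=\tau\in(0,1/100]$. Consider instances with $n=3$, $\Theta=\beta=2$, $h(x)=-x_1$, $b\equiv0$, and rational transitions of duration $\tau$ or $\tau/2$ generated exactly by a model in $\cG$. The numbers $m$ and $K$ are part of the instance. It is NP-hard to distinguish inputs that are $(10^{-4},\tau/5)$-safe from inputs that are not $(0,0)$-safe.
\end{theorem}
\begin{proof}
We reduce from one-in-three satisfiability without negations, which is NP-complete \cite[Problem LO4]{garey}. Given triples $\{i,j,l\}\subset\{1,\dots,V\}$, it asks for signs $s_1,\dots,s_V\in\{\pm1\}$ with $s_i+s_j+s_l=-1$ on every triple. Add a sign $s_0$ and consider the equations
\begin{equation}\label{eq:sat}
s_i+s_j+s_l-s_0=-2\qquad\text{for every triple}.
\end{equation}
Setting all signs to $-1$ solves \eqref{eq:sat}. A solution with $s_0=1$ exists exactly when the instance is satisfiable.

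\emph{Construction.} The input is $u=(\nu,q_0,\dots,q_V)$, with $|\nu|\le1$ and $\sum_i|q_i|\le4$. The class $\cG$ consists of the systems
\[
\dot x_1=\nu\psi(x)+\sum_{i=0}^Vq_ic_i,\qquad\dot x_2=\sigma,\qquad\dot x_3=\chi(x).
\]
Here $\psi$ and $\chi$ are $1$-Lipschitz with $|\psi|\le\tau/2$ and $|\chi|\le\tau^2$. The entries $c_i$ and $\sigma$ have Lipschitz constant zero, with $|c_i|\le\tau/4$ and $|\sigma|\le1$. All other entries have magnitude bound zero. Thus $\Theta=\beta=2$ are valid bounds. Let $e_i$ be the unit vectors in the $q$-space. The data contain the first three transitions below for each $i=0,\dots,V$, and the last one for each triple.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Type&Start&$\nu$&$q$&Duration&Displacement\\
\midrule
A&$(0,2i\tau,0)$&$0$&$0$&$\tau$&$(0,\tau,0)$\\
B&$(0,2i\tau,0)$&$1$&$0$&$\tau$&$(0,\tau,\tau^3/12)$\\
C&$(0,2i\tau,0)$&$1$&$-e_i$&$\tau/2$&$(0,\tau/2,\tau^3/96)$\\
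D&$(0,0,0)$&$0$&$e_i+e_j+e_l-e_0$&$\tau$&$(-\tau^2/2,\tau,\tau^3/4)$\\
\bottomrule
\end{tabular}
\end{center}
We test the input $\nu=0$, $q=e_0$ at $x=0$, for which $h(x_t)=-c_0t$. Types A and B will force a trajectory to bend without revealing to which side. Type C records the side in $c_i$, and type D imposes \eqref{eq:sat}.

\emph{Each solution of \eqref{eq:sat} gives a model in $\cM(0)$.} Take $\sigma=1$, $c_i=s_i\tau/4$, and $\chi(x)=\min\{|x_1|,\tau^2\}$. Let $\psi$ depend only on $x_2$, with value $s_i(\tau/2-t)$ at $x_2=2i\tau+t$ for $t\in[0,\tau]$. Interpolate linearly across the gaps and extend by constants. The gaps have length $\tau$, so $\psi$ is $1$-Lipschitz. Along transitions A--D, the first coordinate equals
\[
0,\qquad s_it(\tau-t)/2,\qquad s_it(\tau/2-t)/2,\qquad-\tau t/2,
\]
respectively. The third coordinate is the integral of its absolute value. This gives the displacements in the table. Hence $\cM(0)$ is never empty. If the instance is satisfiable, $\cM(0)$ contains a model with $c_0>0$, so the tested input is not $(0,0)$-safe.

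\emph{Each model in $\cM(10^{-4})$ gives a solution of \eqref{eq:sat}.} Such a model reproduces all endpoints to within $10^{-3}\tau^3$. Fix $i$, and denote its trajectories of types A, B, C by $\gamma^A,\gamma^B,\gamma^C$. Their second coordinates agree, and $\gamma^A_1\equiv0$. Put $\xi=\gamma_1^B$ and $D=\gamma_3^B-\gamma_3^A$. Then $D(0)=0$ and $|\dot D|\le|\xi|+|D|$, so
\begin{equation}\label{eq:bend}
\int_0^\tau|\xi|\dd t\ge e^{-\tau}|D(\tau)|\ge0.99\big(\tfrac1{12}-0.002\big)\tau^3\ge0.08\,\tau^3.
\end{equation}
The speed of $\gamma^B$ is at most $(1+\tau^2/4+\tau^4)^{1/2}\le1.001$, so $\dot\xi=\psi(\gamma^B)$ is $1.001$-Lipschitz. Also $\xi(0)=0$ and $|\xi(\tau)|\le10^{-3}\tau^3$. Proposition~\ref{prop:elementary}(a) on the two halves of $[0,\tau]$ gives
\[
\int_0^\tau|\xi|\dd t\le\frac\tau2|\xi(\tau/2)|+\frac\tau4|\xi(\tau)|+\frac{1.001\,\tau^3}{48}\le\frac\tau2|\xi(\tau/2)|+0.021\,\tau^3.
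\]
With \eqref{eq:bend}, this shows $|\xi(\tau/2)|\ge0.118\,\tau^2$.

The magnitude bounds give $\|\dot\gamma^C-\dot\gamma^B\|\le5\tau/4+2\tau^2\le2\tau$, and hence $|\psi(\gamma^C(t))-\psi(\gamma^B(t))|\le2\tau t$. Since $\gamma_1^C(\tau/2)=\int_0^{\tau/2}\psi(\gamma^C)\dd t-c_i\tau/2$, we obtain
\[
|c_i\tau/2-\xi(\tau/2)|\le\tau^3/4+10^{-3}\tau^3\le0.003\,\tau^2.
\]
Therefore $0.23\,\tau\le|c_i|\le\tau/4$, and $s_i=\operatorname{sign}c_i$ satisfies $|s_i-4c_i/\tau|\le0.08$. A transition of type D gives $|4(c_i+c_j+c_l-c_0)/\tau+2|\le0.004\,\tau$. It follows that
\[
|s_i+s_j+s_l-s_0+2|\le0.32+0.004\,\tau<1.
\]
The left-hand side is an integer, so \eqref{eq:sat} holds.

If the instance is unsatisfiable, every model in $\cM(10^{-4})$ thus has $s_0=-1$ and $h(x_t)=-c_0t\ge0.23\,\tau t$. The tested input is then $(10^{-4},\tau/5)$-safe.
\end{proof}

Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test satisfies the guarantee of Theorem~\ref{thm:verify} with $\kappa_0$ replaced by $10^{-4}$, or by any quantity that vanishes with the durations. Such a test, run at one sufficiently small fixed $\tau$, would separate the two cases of Theorem~\ref{thm:hard}.

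\section{Analytical Case Study}\label{sec:case}

We compare \eqref{eq:program} with the ideal condition and with pointwise velocity bounds. Consider
\[
\dot x_1=\sigma,\qquad\dot x_2=\psi(x)+cu,\qquad|u|\le1,
\]
where $\sigma,c\in[-1,1]$ are unknown constants and $\psi$ is an unknown $1$-Lipschitz function with $|\psi|\le1$. Take $\Theta=1$, $\beta=3$, $h(x)=x_2$, and $b\equiv0$. Fix $K$, put $\tau=\dt/K$, and let $\dt\to0$. Under $u=0$, the data lead from $((k-1)\tau,0)$ to $(k\tau,0)$ in time $\tau$, for $k=1,\dots,K$. We ask which clearance $a\ge0$ is needed to certify $u=0$ at $x=(0,a)$.

\emph{Every valid certificate needs $a\ge\tau^2/8$.} Take $\sigma=1$, and let $\psi$ be the $2\tau$-periodic triangle wave in $x_1$ that equals $x_1-\tau/2$ on $[0,\tau]$. This model reproduces the data and gives $x_2=a-\tau^2/8$ at time $\tau/2$.

\emph{Program \eqref{eq:program} needs only $a\ge\tau^2/8+O(\dt^3)$.} Choose $\hat v=(1,0)$ and let $G\in\cM(\kappa_0)$. Then $\sigma=1+O(\tau^2)$. Along the trajectory of $G$ from any recorded start, $\psi$ has mean $O(\tau^2)$ over $[0,\tau]$, and hence size $O(\tau)$. The speed is thus at most $1+O(\tau^2)$, and Proposition~\ref{prop:elementary}(a) gives $x_2\ge-\tau^2/8-O(\tau^3)$. By Gr\"onwall's inequality, the trajectory from the origin follows these $K$ pieces to within $O(K\tau^3)$. The trajectory from $(0,a)$ has the same first coordinate as the one from the origin and stays at least $ae^{-\dt}$ above it. So
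\[
h(\varphi_G^t(x,0))\ge ae^{-\dt}-\tau^2/8-O(\dt^3).
\]
By Lemma~\ref{lem:extend}, the same estimates give $w(0)=O(\dt+a)$. The slack in Theorem~\ref{thm:main}(iii) is therefore $O(\dt^3+a\dt^2)$, which proves the claim.

\emph{Pointwise velocity bounds need $a\ge K\tau^2/4$.} Take $\sigma=1$, and let $\psi$ be a $\tau$-periodic triangle wave in $x_1$ with slopes $\pm1$ and mean zero. Every phase reproduces the data, and the minimum $-\tau/4$ can be placed anywhere. Hence, at every state, some model in $\cM(0)$ has velocity $(1,-\tau/4)$. Any differential inclusion containing all models in $\cM(0)$ therefore has the solution $(t,a-\tau t/4)$. Keeping all its solutions safe requires $a\ge\tau\dt/4=K\tau^2/4$.

Thus \eqref{eq:program} attains the optimal clearance asymptotically. Any certificate for all solutions of a valid inclusion, such as those learned in \cite{djeumou,mesbah}, asymptotically needs at least $2K$ times as much, and $K$ is arbitrary.

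\section{Conclusion}\label{sec:conclusion}

We gave a convex safety condition for unknown sampled-data systems with entrywise Lipschitz and magnitude bounds. The condition is sufficient, and it is necessary up to an explicit slack and a data tolerance that is cubic in the transition length. Under a coverage and strict CBF condition, it keeps the system safe for all time. The cubic order cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$. Our program is larger than that of \cite{niu}, and we have not evaluated its running time numerically. Measurement noise, and hardness for a fixed number of inputs, are left for future work.

\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 8, 2017.
\bibitem{niu} L. Niu, H. Zhang, and A. Clark, ``Safety-critical control synthesis for unknown sampled-data systems via control barrier functions,'' arXiv:2109.13415, 2021.
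\bibitem{taylor} A. J. Taylor, V. D. Dorobantu, S. Dean, B. Recht, Y. Yue, and A. D. Ames, ``Towards robust data-driven control synthesis for nonlinear systems with actuation uncertainty,'' arXiv:2011.10730, 2020.
\bibitem{jin} Z. Jin, M. Khajenejad, and S. Z. Yong, ``Robust data-driven control barrier functions for unknown continuous control affine systems,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
\bibitem{djeumou} F. Djeumou, A. P. Vinod, E. Goubault, S. Putot, and U. Topcu, ``On-the-fly control of unknown systems: From side information to performance guarantees through reachability,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{mesbah} A. Mesbah and C. K. Verginis, ``Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning,'' arXiv:2612.28358, 2026.
\bibitem{breeden} J. Breeden, K. Garg, and D. Panagou, ``Control barrier functions in sampled-data systems,'' arXiv:2103.03677, 2021.
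\bibitem{milanese} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{lederer} A. Lederer, A. Begzadi\'c, S. Hirche, J. Cort\'es, and S. Herbert, ``Safe barrier-constrained control of uncertain systems via event-triggered learning,'' arXiv:2408.16144, 2024.
\bibitem{capone} A. Capone, R. Cosner, A. Ames, and S. Hirche, ``Learning safe control via on-the-fly bandit exploration,'' in \emph{Proc. ICML}, 2025.
\bibitem{waarde} H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{rosenfeld} J. A. Rosenfeld, B. P. Russo, R. Kamalapurkar, and T. T. Johnson, ``The occupation kernel method for nonlinear system identification,'' \emph{SIAM J. Control Optim.}, vol. 62, 2024.
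\bibitem{cohen} M. H. Cohen, C. Belta, and R. Tron, ``Robust control barrier functions for nonlinear control systems with uncertainty: A duality-based approach,'' in \emph{Proc. IEEE CDC}, 2022.
\bibitem{pep} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
\bibitem{cubitt} T. S. Cubitt, J. Eisert, and M. M. Wolf, ``Extracting dynamical equations from experimental data is NP-hard,'' arXiv:1005.0005, 2010.
\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, 1934.
\bibitem{garey} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\section*{Appendix}

\begin{proposition}\label{prop:elementary}
Let $y:[0,T]\to\R^d$.
\begin{enumerate}
\item[(a)] If $\dot y$ is $\Lambda$-Lipschitz and $\tilde y$ is the affine function agreeing with $y$ at $0$ and $T$, then $\|y(t)-\tilde y(t)\|\le\Lambda t(T-t)/2$. Consequently, $\int_0^T\|y-\tilde y\|\dd t\le\Lambda T^3/12$.
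\item[(b)] If $y$ is $\Lambda$-Lipschitz and $T=J\delta$ for a positive integer $J$, then
$\big\|\int_0^Ty\dd t-\delta\sum_{i=1}^Jy((i-\tfrac12)\delta)\big\|\le\Lambda\delta T/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) For a unit vector $e$, the function $e^\top(y(t)-\tilde y(t))-\Lambda t(T-t)/2$ has a nondecreasing derivative and vanishes at both endpoints. It is therefore nonpositive. Maximizing over $e$ gives the first bound, and integrating gives the second.

(b) Each of the $J$ subintervals contributes at most $\Lambda\int_{-\delta/2}^{\delta/2}|t|\dd t=\Lambda\delta^2/4$.
\end{proof}

\end{document}
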